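\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Rounding Proof of Reznik's Precision--Redundancy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reznik bounded the redundancy $R$ incurred when the probabilities of a
memoryless source are replaced by fractions with a well-chosen common
denominator $t$. We prove his theorem in full, without Diophantine
approximation, from the inequality $\ln u\leqslant u-1$ and one rounding
step. Given $m\geqslant2$ positive probabilities, scale them so that the
smallest, $p_{\min}$, becomes a positive integer, round the others to the
nearest integers, and let $t$ be the sum. Then, in nats,
\begin{equation*}
R<\frac{m}{p_{\min}\,t^2}\,,\qquad\text{and}\qquad
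R\leqslant\frac{5}{8\,t^2}\quad\text{if } m=2\,.
\end{equation*}
For each fixed source, all but finitely many of these approximations
satisfy Reznik's bounds, with his constants. His estimates of register
width follow as well.
\end{abstract}

\section{Introduction}
An ideal code designed for a distribution $\hat p$, and applied to a
memoryless source with distribution $p$, exceeds the entropy by the
divergence $D(p\,\|\,\hat p)$ per symbol. Integer implementations usually
take $\hat p_i=f_i/t$, so this redundancy is tied to the size of the
denominator $t$.

The main theorem of Reznik~\cite[Theorem~2]{Reznik} states that infinitely
many denominators allow a redundancy of at most about $m/t^{1+1/m}$ for an
alphabet of $m>2$ symbols, and about $2\kappa/t^2$ for a binary alphabet.
Here $\kappa$ is $5^{-1/2}$ or $2^{-3/2}$. His proof bounds the divergence
linearly in the approximation error. It then invokes two results of number
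theory~\cite{Cassels}: Minkowski's theorem on simultaneous approximation,
and Hurwitz's theorem with its refinement to the second Markov constant.

It is well known that the divergence is in fact quadratic in small errors.
For a fixed source this gives redundancy $O(t^{-2})$ at every large $t$; see
Duda~\cite{Duda}, Steiner, De~Vita and Bezati~\cite[Theorem~1.2]{SDB}, and
Szewczyk~\cite[Section~4]{Szewczyk}. These estimates already imply the case
$m>2$ of Reznik's theorem. They do not cover the binary case, which calls
for a constant that stays bounded as the source becomes skewed. For
example, the constant in~\cite{SDB} is $1/(2p_1p_2)$ when $m=2$. One can
close this gap by selecting $t$ through Dirichlet's approximation theorem,
whose relevance is pointed out in~\cite[Section~1.1]{SDB}. That route still
depends on an existence theorem for exceptional denominators.

We therefore ask:
\begin{itemize}
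\item {\em Can suitable denominators be written down directly, by one rule
for all alphabets?}
\end{itemize}
They can. We fix the frequency of the rarest symbol and let it determine
the denominator. The quadratic estimate weights each squared error by
roughly $1/p_i$, and this choice removes the term of largest weight. In the
binary case a single term remains, with $1/p_i\leqslant2$. Moreover, since
$t$ is defined as the sum of the rounded values, they never have to be
adjusted to meet a prescribed total. The proof needs no pigeonhole
argument, continued fractions, or Taylor remainder.

Both ingredients are classical. Our Lemma~1 is the bound of divergence by
the $\chi^2$ distance (see, e.g.,~\cite{GibbsSu}), written for unnormalized
weights. Rounding to nearest integers at a common scale is the
Webster--Sainte-Lagu\"e rule of apportionment~\cite{BalinskiYoung}. Our
contribution is the choice of scale, and the observation that it yields the
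whole of Reznik's theorem.

Section~2 states the results, and Section~3 discusses their scope.
Appendix~A contains the proofs, which use no outside results.

\section{Definitions and Main Results}
Fix $m\geqslant2$ and a probability vector $p=(p_1,\ldots,p_m)$ with
$p_{\min}=\min_i p_i>0$. Its entries may be rational or irrational. An
{\em approximation\/} of $p$ is a vector $f/t$, where $f_1,\ldots,f_m$ are
positive integers and $t=f_1+\cdots+f_m$. Its redundancy is
\begin{equation*}
D(p\,\|\,f/t)=\sum_{i=1}^m p_i\ln\frac{t\,p_i}{f_i}\,.
\end{equation*}
Natural logarithms are the ones implicit in the proofs of~\cite{Reznik}.
A remark at the end of Appendix~A shows that his main theorem also holds
in bits.

\subsection{Upper Bounds for Redundancy}
All our bounds come from one inequality, in which the scale $x$ need not
equal $t$.

\begin{lemma}
For every approximation $f/t$ and every real $x>0$,
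\begin{equation*}
D(p\,\|\,f/t)\leqslant\frac1x\sum_{i=1}^m\frac{(x\,p_i-f_i)^2}{f_i}\,.
\end{equation*}
\end{lemma}

The choice $x=t$ gives a form of the known estimate for a prescribed
denominator. We record it because it contains~\cite[Theorem~1]{Reznik}; the
main proof does not use it.

\begin{theorem}
For every integer $t\geqslant2/p_{\min}$ there is an approximation $f/t$ with
\begin{equation*}
D(p\,\|\,f/t)<\frac{m}{t\,\lfloor t\,p_{\min}\rfloor}\leqslant\frac{m}{2\,t}\,.
\end{equation*}
\end{theorem}

Now let the denominator vary. Reznik's main theorem asserts that infinitely
many approximations satisfy
\begin{align}
D(p\,\|\,f/t)&<\frac{m}{t^{1+1/m}}\cdot
\frac{1}{1-1/\left(t^{1+1/m}\,p_{\min}\right)}&&\text{if } m>2\,,
\label{eq:mary}\\
D(p\,\|\,f/t)&<\frac{2\,\kappa}{t^2}\cdot
\frac{1}{1-\kappa/\left(t^2\,p_{\min}\right)}&&\text{if } m=2\,.
\label{eq:binary}
\end{align}
Here $\kappa=5^{-1/2}$ if $p_1$ is the image of $(\sqrt5-1)/2$ under a
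fractional linear map with integer coefficients and determinant $\pm1$, and
$\kappa=2^{-3/2}$ otherwise. We use only that $2^{-3/2}\leqslant\kappa<1$,
and prove the following explicit version.

\begin{theorem}
Let $n$ be any positive integer. Let $f_i$ be an integer nearest to
$n\,p_i/p_{\min}$, with ties broken arbitrarily, and put
$t=f_1+\cdots+f_m$. Then $f/t$ is an approximation with $t\geqslant mn$, and
\begin{align}
D(p\,\|\,f/t)&<\frac{m}{p_{\min}\,t^2}&&\text{for all } m\geqslant2\,,
\label{eq:new_mary}\\
D(p\,\|\,f/t)&\leqslant\frac{5}{8\,t^2}&&\text{for } m=2\,.
\label{eq:new_binary}
\end{align}
In particular, Reznik's bound, \eqref{eq:mary} or \eqref{eq:binary}
according to $m$, holds whenever $t\geqslant p_{\min}^{-3/2}$. It thus holds
for all sufficiently large $n$, and for infinitely many $t$.
\end{theorem}

\subsection{Precision vs Redundancy}
As in~\cite{Reznik}, let $W=\lceil\log_2t\rceil$ be the register width, and
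write $R=D(p\,\|\,f/t)$. We assume $R>0$, since otherwise the representation
is exact.

\begin{corollary}
The approximations of Theorem~1 satisfy $W<\log_2(m/R)$.
\end{corollary}

\begin{corollary}
The approximations of Theorem~2 satisfy
\begin{align*}
W&<\frac12\log_2\frac{m}{p_{\min}\,R}+1&&\text{for all } m\geqslant2\,,\\
W&<\frac{m}{m+1}\log_2\frac mR+1&&\text{for } m>2 \text{ and }
t\geqslant p_{\min}^{-3/2}\,,\\
W&<\frac12\log_2\frac{5}{2\,R}&&\text{for } m=2\,.
\end{align*}
\end{corollary}

Since $5/2<8\kappa$, these statements imply Corollaries~1 and~2
of~\cite{Reznik}.

\section{Conclusions}
Reznik's bounds are attained by rounding at a scale that makes the smallest
probability an integer. The frequencies take $O(m)$ arithmetic and rounding
operations to compute, and no search for a denominator is involved. For
binary sources the constant $5/8$ is smaller than both values of $2\kappa$,
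so the golden ratio needs no separate treatment.

The argument bounds the redundancy directly. It does not reprove the
estimates of $\max_i|p_i-f_i/t|$ that serve as intermediate steps
in~\cite{Reznik}. Nor do we claim that $t^{-2}$ is the best rate along
specially selected denominators. Finally, the denominator in Theorem~2
depends on the source. If $t\geqslant m$ is prescribed and the source may
vary, the supremum of the least attainable redundancy is
$\ln\bigl(t/(t-m+1)\bigr)$, which is of order $1/t$ for fixed
$m$~\cite[Theorem~2]{Szewczyk}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma 1]
Apply $\ln u\leqslant u-1$ to each logarithm:
\begin{equation*}
D(p\,\|\,f/t)=\sum_i p_i\ln\frac{x\,p_i}{f_i}+\ln\frac tx
\;\leqslant\;\sum_i\frac{x\,p_i^2}{f_i}-2+\frac tx
\;=\;\frac1x\sum_i\frac{(x\,p_i-f_i)^2}{f_i}\,.
\end{equation*}
To check the last step, expand the squares and use $\sum_ip_i=1$ and
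$\sum_if_i=t$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The fractional parts of the numbers $t\,p_i$ add up to an integer $k$, and at
least $k$ of them are nonzero. Round $k$ of the non-integer $t\,p_i$ up and
all the others down. The resulting $f_i$ sum to $t$, and satisfy
$|t\,p_i-f_i|<1$ and $f_i\geqslant\lfloor t\,p_{\min}\rfloor\geqslant2$.
Now apply Lemma~1 with $x=t$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Number the symbols so that $p_1=p_{\min}$, and put $x=n/p_1\geqslant m$.
Then $f_1=x\,p_1=n$ exactly, while every other $f_i$ is at least $n$ and
lies within $1/2$ of $x\,p_i$. Hence $mn\leqslant t\leqslant x+(m-1)/2$, and
Lemma~1 gives
\begin{equation*}
D(p\,\|\,f/t)\leqslant\frac{1}{4\,x}\sum_{i=2}^m\frac1{f_i}\,.
\end{equation*}
Substituting $f_i\geqslant x\,p_1$ and $x>t/2$ gives~\eqref{eq:new_mary}.
For $m=2$ we have $f_2\geqslant t/2$ and $t\leqslant x+1/2\leqslant5x/4$,
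which gives~\eqref{eq:new_binary}.

Now let $t\geqslant p_{\min}^{-3/2}$. Then $t\,p_{\min}>1$, so the second
factors on the right of \eqref{eq:mary} and \eqref{eq:binary} exceed~$1$.
For $m>2$ we have $p_{\min}\,t^2\geqslant t^{4/3}\geqslant t^{1+1/m}$, so
\eqref{eq:new_mary} implies~\eqref{eq:mary}. For $m=2$ we have
$5/8<2^{-1/2}\leqslant2\kappa$, so \eqref{eq:new_binary}
implies~\eqref{eq:binary}.
\end{proof}

\begin{proof}[Proof of Corollaries 1 and 2]
In the respective cases we have shown that
\begin{equation*}
R<\frac{m}{2\,t}\,,\qquad R<\frac{m}{p_{\min}\,t^2}\,,\qquad
R<\frac{m}{t^{1+1/m}}\,,\qquad R\leqslant\frac{5}{8\,t^2}\,.
\end{equation*}
Solve each inequality for $t$ and use $W<\log_2t+1$.
\end{proof}

We close with two remarks on conventions, in the notation of the proof of
Theorem~2.

\medskip\noindent{\em Size of the errors.}
Reznik works under the standing assumption $\max_i|p_i-f_i/t|<p_{\min}$. We
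did not need it, but our approximations satisfy it for all large $n$, because
$|t\,p_i-f_i|\leqslant p_i\,|t-x|+1/2\leqslant m/2$.

\medskip\noindent{\em Redundancy in bits.}
For all large $n$, the bounds \eqref{eq:mary} and \eqref{eq:binary} remain
true when their left sides are divided by $\ln2$. For $m>2$ it suffices to
take $t\geqslant(p_{\min}\ln2)^{-3/2}$ in~\eqref{eq:new_mary}. For $m=2$ we
have $|t\,p_2-f_2|=|t\,p_1-f_1|=p_1|t-x|\leqslant p_1/2$, so Lemma~1 at scale
$t$ yields
\begin{equation*}
D(p\,\|\,f/t)\leqslant\frac{p_1^2}{4\,t}\left(\frac1{f_1}+\frac1{f_2}\right)
=\frac{p_1^2}{4f_1f_2}\leqslant\frac1{4\,x^2}\leqslant\frac{25}{64\,t^2}\,,
\end{equation*}
and $25/(64\ln2)<0.57<2\kappa$.

\end{document}
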